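# The Worst-Case Number of Bellman Backups When Policy Evaluation Is Free

Claude

*Autonomous unpublished manuscript*

Policy iteration, and hybrids such as the Value-Policy Iterations of Raman and Joshi [12], spend linear solves to save minimizations over the control set. Gauss–Seidel and prioritized methods try to save them by reordering the states. We ask how many can be saved in the worst case.

We consider discounted problems with $n$ states, discount $\alpha$, costs in $[0,1]$ and arbitrary compact control sets. The problem is accessed through *backups*, each of which minimizes at one state and returns the cost and transition row of a minimizer. All other computation is free, including exact evaluation of policies built from returned controls. For $\epsilon<1/2$, value iteration reaches error $\epsilon/(1-\alpha)$ with $nk$ backups, where $k=\lceil\log(2\epsilon)/\log\alpha\rceil$.

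We prove that for fixed $\alpha$ and $\epsilon$, every adaptive, randomized, asynchronous algorithm needs $(1-o(1))nk$ backups as $n\to\infty$. For all $n$, $\alpha$ and $\epsilon\le 1/10$, it needs $\Omega(n\min\{k,n^{1/3}\})$ backups. In particular, general stochastic shortest path problems need $\Omega(n^{4/3})$ backups. We also give lower bounds on parallel rounds, and stronger bounds for deterministic algorithms.

## 1 Discounted Infinite-Horizon MDP

### 1.1 Notation

The state space is $S=\{1,\dots,n\}$, the discount is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. We identify a control with a pair $(g,p)$, where $g\in[0,1]$ is its cost and $p$ is a probability vector on $S$. Each state $i$ has a nonempty compact set $U(i)$ of controls. The operator

$$TJ(i)=\min_{(g,p)\in U(i)}\,[\,g+\alpha\,p\cdot J\,]$$

is monotone and contracts the maximum norm $\|\cdot\|$ by the factor $\alpha$ [2]. Its fixed point is the optimal cost $J^*\in[0,H]^n$.

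We write $z=1-J^*/H\in[0,1]^n$. If $(1,p)\in U(i)$, then $z(i)\ge\alpha\,p\cdot z$, with equality when this control is optimal. Our instances use two building blocks.

1. A **chain** is a sequence of distinct states $c_0,c_1,\dots$, each with one *special* control. State $c_0$ can stay in place at cost $0$, and $c_t$ can move to $c_{t-1}$ at cost $1$. Thus $z(c_t)\ge\alpha^t$.
2. An **averaging control** of width $W$ has cost $1$ and moves uniformly into a specified set of $W$ states.

Let $R_W(J)$ be the set of $W$ states where $J$ is smallest, with ties broken by index. The best averaging control for $J$ is the one on $R_W(J)$, and

$$\text{a move to } j \text{ at cost } 1 \text{ is strictly better than this control only if } j\in R_W(J). \tag{1}$$

### 1.2 Algorithms

**Definition 1.1** (Backup Complexity). A *backup* at $(i,J)\in S\times\mathbb R^n$ returns a pair $(g,p)\in U(i)$ attaining $TJ(i)$. Ties are settled by a rule that is part of the instance. A *sweep* consists of one backup at every state, all with the same $J$.

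An algorithm knows $n,\alpha,\epsilon$, makes backups adaptively, and outputs a vector $\hat J$. The output is *accurate* if $\|\hat J-J^*\|\le\epsilon H$.

We write $N(n,\alpha,\epsilon)$ for the least budget of backups with which a randomized algorithm is accurate with probability at least $2/3$ on every instance. The corresponding quantity for deterministic algorithms is $N_{\det}$.

Since backups return costs and transition rows, any policy made of returned controls can be evaluated exactly at no charge. The algorithm may even solve the MDP formed by all controls seen so far. Hence the model contains policy iteration, its modified and lookahead versions, Value-Policy Iterations, and momentum, anchoring and quasi-Newton schemes. It also allows any rule for choosing the next state to update.

Throughout, $0<\epsilon<1/2$, and $k=k(\alpha,\epsilon)$ is the least integer with $\alpha^k\le2\epsilon$.

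**Proposition 1.2** (Elementary Bounds)

(a) $n\le N\le N_{\det}\le nk$.

(b) $N$ and $N_{\det}$ are nondecreasing in $\alpha$.

*Proof.* Starting from the constant vector $H/2$, value iteration has error at most $\alpha^kH/2$ after $k$ sweeps. For the lower bound in (a), give each state only a self-loop, with an independent uniform cost in $\{0,1\}$. An algorithm that skips a state succeeds with probability at most $1/2$.

For (b), take an instance with discount $\alpha'<\alpha$ and optimal cost $J'$. Put $\lambda=(1-\alpha)/(1-\alpha')$, and replace each control $(g,p)$ at $i$ by

$$\big(g,\ ((1-\lambda)e_i+\lambda\alpha'p)/\alpha\big),$$

where $e_i$ is the unit vector at $i$. With discount $\alpha$, the new instance has optimal cost $J'/\lambda$. A backup at $(i,J)$ in it amounts to a backup at $(i,\lambda J)$ in the old instance. Since $\lambda H=1/(1-\alpha')$, accurate outputs correspond. □

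> **Remark 1.3.** Our lower bounds also apply to finding policies. If a policy $\mu$ made of returned controls has $\|J_\mu-J^*\|\le2\epsilon H$, then subtracting $\epsilon H$ from each entry of $J_\mu$ gives an accurate output.

> **Remark 1.4.** The closest earlier results are those of Goyal and Grand-Clément [8] and Lee and Ryu [9]. They concern synchronous methods whose iterates obey a span condition. Their hard instances have one control per state, so one sweep and one policy evaluation solve them.
>
> Other lower bounds use different forms of access: entries of a tabular MDP [6], values of a general nonexpansive map [7], or edge relaxations and restricted comparisons in a graph [1].
>
> We borrow three ideas from convex optimization: resisting oracles [11], hiding each link of a chain in one of many components [4, 13], and masking a chain against parallel queries [3, 10]. Here the masking must be done by genuine controls. These lower the optimal cost, and we must keep them from erasing the information they hide.

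### 1.3 Complexity Bounds

To bound $N$ from below, it suffices to bound the success probability of deterministic algorithms on a random instance.

**Lemma 1.5** (Separation Lemma)

Let $\gamma=\alpha^{k-1}-2\epsilon>0$, let $r\ge1$, and let $rkH/\gamma<W\le n$. Suppose every state has all averaging controls of width $W$, and the only other controls are those of $r$ disjoint chains with $k$ states each. Then the $rk$ smallest entries of any accurate output are at the chain states.

*Proof.* All states outside the chains have the same value $z=b$, namely $\alpha$ times the mean of the $W$ largest entries of $z$. Hence $b\le\alpha(b+rk/W)$, which gives $b\le rkH/W<\gamma$. On the chains, $z\ge\alpha^{k-1}$. So $J^*$ is lower there than elsewhere by more than $2\epsilon H$. □

A single hidden state is found after about $n/2$ backups on average. To get the exact constant, we use many chains and show that one of them lags behind.

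**Theorem 1.6** (Exact Backup Complexity)

For every $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$,

$$\lim_{n\to\infty}\frac{N(n,\alpha,\epsilon)}{n}=\left\lceil\frac{\log(2\epsilon)}{\log\alpha}\right\rceil .$$

*Proof.* The upper bound is Proposition 1.2. Fix $\eta\in(0,1)$, choose $r$ with $(1-\eta^k)^r\le1/3$, and fix an integer $W>rkH/\gamma$. None of these depends on $n$. Put $M=\lfloor(1-\eta)n\rfloor$. We show that $kM$ backups do not suffice for large $n$.

Draw states $c_{a,t}$ independently and uniformly, for $1\le a\le r$ and $0\le t<k$. They are distinct with probability $1-O(1/n)$, and then they define an instance as in Lemma 1.5. Its tie rule returns the averaging control on $R_W(J)$ whenever that control is a minimizer.

Fix a deterministic algorithm and divide its backups into epochs $t=0,\dots,k-1$ of length $M$. We run it against the following simulator, in which every chain starts out *active*.

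1. During epoch $t$, the *visible* controls are the averaging controls, all special controls of released chains, and the special controls of $c_{a,s}$ with $s<t$.
2. On a backup at $(i,J)$, the simulator first *examines* $i$, meaning that it releases every active chain $a$ with $c_{a,t}=i$. It then answers with the best visible control at $i$, using the tie rule above and settling other ties in a fixed way.
3. At the end of the epoch, it examines further states until exactly $M$ distinct states have been examined in that epoch.

Include the releases and all visible controls in the history. By induction, conditional on the history during epoch $t$, the states $c_{a,s}$ with $a$ active and $s\ge t$ are independent. Each $c_{a,t}$ is uniform on the states not yet examined in this epoch, of which there are at least $\eta n$. Those with $s>t$ are uniform on $S$.

We first compare the simulator with the true instance. Suppose the drawn states are distinct and a simulated answer at $(i,J)$ is wrong. By (1), there are an active chain $a$ and an index $s>t$ with $c_{a,s}=i$ and $c_{a,s-1}\in R_W(J)$. Given the history, such a pair exists with probability at most $rkW/(\eta n^2)$. There are at most $kn$ backups, so the two runs agree with probability $1-O(1/n)$.

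Next, each newly examined state releases the active chains independently, each with probability equal to the reciprocal of the number of unexamined states. This probability does not depend on which state is chosen. Therefore the chains survive all $k$ epochs independently, each with probability $(1-M/n)^k\ge\eta^k$. Some chain survives with probability at least $2/3$.

For the first surviving chain $a$, the state $c_{a,k-1}$ is uniform on at least $\eta n$ states given the final history. It is among the $rk$ smallest entries of the output with probability at most $rk/(\eta n)$. By Lemma 1.5, the algorithm succeeds with probability at most $1/3+O(1/n)$. Thus $N>kM$ for large $n$, and $\eta$ was arbitrary. □

## 2 Sweeps and Parallel Rounds

### 2.1 Deterministic Sweeps

Let $K(n,\alpha,\epsilon)$ be the least number of sweeps needed by a deterministic algorithm that uses only sweeps. The algorithm of [12] is of this kind. For the upper bound we use the following result.

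**Theorem 2.1** (Chen, Li, Yannakakis [5])

Let $f$ be a contraction of $[0,1]^n$ in the maximum norm, and let $0<\delta\le1/2$. A point with $\|f(x)-x\|\le\delta$ can be found deterministically with $O(n\log(1/\delta))$ evaluations of $f$.

**Proposition 2.2** (Sweep Complexity)

There is an absolute constant $C$ such that

$$\min\{k,\lceil n/2\rceil\}\le K(n,\alpha,\epsilon)\le\min\{k,\,Cn\log(H/\epsilon)\}.$$

*Proof.* For the upper bound, use value iteration, or apply Theorem 2.1 to $f(x)=T(Hx)/H$ with $\delta=\epsilon/H$.

Suppose an algorithm makes $q$ sweeps, where $1\le q<k$ and $2q+1\le n$. We may assume its queries $J_1,\dots,J_q$ are distinct. At sweep $t$, let $v_t$ minimize $J_t$ outside $\{c_0,\dots,c_{t-2}\}$. Then choose a new chain state $c_{t-1}$ outside $\{v_1,\dots,v_t\}$. At each state, return the better of a move to $v_t$ at cost $1$ and the state's special control, if it has one so far. After the last sweep, choose a new chain state $c_q\notin\{v_1,\dots,v_q\}$.

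Now form an instance from this chain by also letting every state move to each of $v_1,\dots,v_q$ at cost $1$. Every control ignored at sweep $t$ has cost $1$ and leads outside $\{c_0,\dots,c_{t-2}\}$. For $J_t$, it is therefore no better than the move to $v_t$.

So all answers are valid, whether or not $c_q$ has its special control. In the two cases, $z(c_q)\ge\alpha^q>2\epsilon$ and $z(c_q)=0$ respectively. No output is accurate for both. □

### 2.2 Parallel Rounds

A *round* is a batch of backups chosen from the answers to earlier rounds. Its backups may use different vectors $J$.

**Theorem 2.3** (Round Complexity)

Let $q,Q\ge1$ and $\ell=\lceil\log_2(10qQn)\rceil$. Suppose that

$$\alpha^q\Big(1-10\sqrt{q^3\ell/n}\Big)>2\epsilon .$$

Then no randomized algorithm with $q$ rounds of $Q$ backups is accurate with probability $2/3$ on every instance.

Thus, when $Q$ is polynomial in $n$ and $q=o((n/\log n)^{1/3})$, the error bound $\alpha^qH/2$ of value iteration is optimal up to a factor $1-o(1)$.

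*Proof.* Put $m=\lfloor n/(q+1)\rfloor\ge n/(4q)$, $s=\lceil\sqrt{\ell m}\rceil$ and $\gamma=\ell/s+2s/m$. Then

$$q\gamma\le5q\sqrt{\ell/m}\le10\sqrt{q^3\ell/n}<1 .$$

Take disjoint layers $L_0,\dots,L_q$ of $m$ states each, and independent uniform subsets $S_t\subset L_t$ of size $s$. States in $L_0$ or outside the layers have only a self-loop, which costs $0$ on $S_0$ and $1$ elsewhere.

For $t\ge1$, every state of $L_t$ has the *spread* controls. These are the pairs $(1,p)$ with $p$ supported on $L_{t-1}$ and $p\le(\ell/s)e_j+(2/m)\mathbf 1$ for some $j$. States of $S_t$ can also move uniformly into $S_{t-1}$ at cost $1$. Ties favor a spread control, chosen from $(i,J)$ alone.

The vector $J^*$ is constant on $S_t$ and on $L_t\setminus S_t$. Let $\Delta_t$ be the second value minus the first. We have $\Delta_0=H$. A spread control puts mass at most $\gamma$ on $S_{t-1}$, so $\Delta_t\ge\alpha(1-\gamma)\Delta_{t-1}$. Hence $\Delta_q>2\epsilon H$, and an accurate output determines $S_q$.

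Fix $J$ independently of $S_{t-1}$, and order $L_{t-1}$ by increasing $J$. Let $X_r$ count the members of $S_{t-1}$ among the first $r$ states. Since $2^{X_r}$ counts the subsets of these members,

$$E\,2^{X_r}\le(1+s/m)^r\le2^{2rs/m}.$$

So, except with probability $m2^{-\ell}$, we have $X_r/s\le\ell/s+2r/m$ for every $r$. In that case the spread control with cumulative masses $\min\{1,\ell/s+2r/m\}$ is at least as good as the uniform move into $S_{t-1}$.

Simulate round $t$ by using only spread controls in layers $t,\dots,q$. By induction, the queries of round $t$ depend only on $S_0,\dots,S_{t-2}$. Some simulated answer is therefore wrong with probability at most $qQm2^{-\ell}\le1/10$. The simulated output is independent of $S_q$, so it identifies $S_q$ with probability at most $1/2$. The success probability is at most $3/5$. □

## 3 Improved Bounds for Polynomially Many States

The proof of Theorem 1.6 needs $n$ exponential in $k$. We now show that $nk$ remains the correct order as soon as $n\ge k^3$ and $\epsilon\le1/10$. There are two obstacles.

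- The algorithm may find links out of order and extend the chain from several places at once. We prevent it from profiting by embedding the chain in a random permutation, so that almost all links found by chance are useless.
- Averaging controls exploit the early states of the chain and can drown out the later ones. We cancel this effect by giving every link the same access to the early states.

### 3.1 Following a Random Permutation

Let $\pi$ be a uniform permutation of $S$, and let $c_t=\pi^t(1)$. A *test* is a pair $(i,R)$ with $i\in S$ and $|R|\le W$. It reveals $\pi^{-1}(i)$ if this state lies in $R$, and otherwise reports failure. In the first case, it *finds* the link $\pi^{-1}(i)\to i$.

**Lemma 3.1** (Permutation Lemma)

Let $D\ge100$ and $n\ge50DW$. Consider a deterministic adaptive strategy with $M\le nD/1000$ tests. The probability that $c_0,\dots,c_D$ are distinct and all $D$ links between them are found is at most $1/5$.

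*Proof.* Call $j$ *open* while $\pi(j)$ is unknown, and call $i$ *free* while $\pi^{-1}(i)$ is unknown. Split each test into questions "is $\pi(j)=i$?" for $j\in R$. Ask a question only if it is new, $j$ is open and $i$ is free.

The known links form paths and cycles. The *frontier* $f$ is the open state reached from $1$ along known links. Let $F$ be the number of links traversed, capped at $D$. If the cycle through $1$ is completely known, let $F$ be its length, capped at $D$.

We add a referee who discloses some extra links. Put $h=\lfloor n/8\rfloor\ge n/9$. Negative answers to questions $(j,i)$ are recorded in one counter for $i$ and in one of two counters for $j$. The first counter for $j$ is used when $j$ is the frontier, and the second otherwise. After each negative answer:

1. If a counter of $j$ has reached $h$, the referee discloses $\pi(j)$.
2. Then, if the counter of $i$ has reached $h$ and $i$ is still free, the referee discloses $\pi^{-1}(i)$.

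We stop as soon as $F=D$, the cycle through $1$ is known, $Z=\lfloor n/200\rfloor$ links are known, or the tests run out. On the event in the lemma, we stop with $F=D$ or with $Z$ known links. We bound both probabilities by $1/10$.

*A single link.* Given the history, $\pi$ is uniform among the permutations that contain the known links and avoid the negative answers. We claim that for open $j$ and free $i$,

$$P(\pi(j)=i\mid\text{history})\le2/n. \tag{2}$$

Take a consistent $\pi$ with $\pi(j)=i$, and exchange the images of $j$ and an open state $j'$. The state $j$ has at most $2h$ negative answers and $i$ has at most $h$. Hence at least $n-Z-3h\ge n/2$ choices of $j'$ give a consistent permutation. The result determines $j'$ as the preimage of $i$, and then determines $\pi$. This proves (2).

*The number of links.* There are at most $MW$ questions, and so at most $2MW/h$ disclosures. By (2), the expected number of known links is at most $20MW/n$. Since $Z\ge n/250$, it reaches $Z$ with probability at most $5DW/n\le1/10$.

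*Progress of the frontier.* For a free state $i$, let $\omega(i)$ be the number of links on the known path starting at $i$, capped at $D$. Set $\omega(i)=0$ for other states. The quantity $F$ changes only when $\pi(f)$ becomes known. We call this an *advance*. It raises $F$ by at most $1+\omega(\pi(f))$, with $\omega$ evaluated just before the advance.

The advances divide the process into at most $D$ *periods*. There are three kinds of opportunity for an advance.

- A question $(f,i)$. Each test contains at most one in each period, so there are at most $M+D$ in total.
- A disclosure caused by the first counter of $f$. There are at most $(M+D)/h$ of these. The second counter of a state never triggers while that state is the frontier.
- A disclosure of some $\pi^{-1}(i)$. There are at most $n$ of these.

By (2), an opportunity of the first or third kind succeeds with conditional probability at most $2/n$. The expected number of advances is therefore at most $11(M+D)/n+2$.

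It remains to bound the terms $\omega(\pi(f))$. Let $\bar\omega(i)$ be the largest value of $\omega(i)$ during a given period. Within that period, at most one opportunity of each kind can reveal that $\pi(f)=i$. Each does so with conditional probability at most $2/n$. Hence the expected sum of these terms is at most

$$\frac6n\,E\sum_{\text{periods}}\ \sum_i\bar\omega(i).$$

At the start of a period, $\sum_i\omega(i)\le Z$. Each newly known link raises $\omega$ at no more than one state, and by at most $D$. So the double sum is at most $DZ+DZ\le Dn/100$. Altogether,

$$E F\le\frac{11(M+D)}n+2+0.06D\le\frac D{10},$$

using $D\ge100$ and $n\ge5000$. Markov's inequality gives $P(F=D)\le1/10$. □

### 3.2 Application to the Bellman Operator

Assume $D\ge100$, $H\le2D$ and $n\ge1000D^3$. Set

$$W=20D^2,\qquad\theta=D/W,\qquad\beta=\alpha(1-\theta).$$

Let $\sigma(i)=\pi^{-1}(i)$ for $i\ne1$, and let $\sigma(1)=1$. The instance has two kinds of control.

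1. Every state $i\ne1$ has all averaging controls of width $W$.
2. For each set $A$ of $D$ states, every state $i$ has a *pointer control*. It puts mass $1/W$ on each state of $A$ and an additional mass $1-\theta$ on $\sigma(i)$. Its cost is $0$ if $i=1$ and $1$ otherwise.

Let $a(J)=W^{-1}\sum_{j\in R_D(J)}J(j)$, and let $b(J)$ be the mean of $J$ on $R_W(J)\setminus R_D(J)$. Then

$$
\begin{aligned}
TJ(1)&=\alpha a(J)+\beta J(1),\\
TJ(i)&=1+\alpha a(J)+\beta\min\{b(J),J(\sigma(i))\}\qquad(i\ne1).
\end{aligned}
\tag{3}
$$

The tie rule uses the sets $R_D(J)$ and $R_W(J)$, and prefers averaging controls. If $\sigma(i)\notin R_W(J)$, then $J(\sigma(i))\ge b(J)$. Consequently, the test $(i,R_W(J))$ determines the answer to the backup at $(i,J)$.

**Lemma 3.2**

Suppose $c_0,\dots,c_D$ are distinct and $\epsilon\le\alpha^D/5$. If $\hat J$ is accurate, then $R_W(\hat J)$ contains $c_0,\dots,c_D$.

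*Proof.* Put $B=1+\alpha a(J^*)+\beta b(J^*)$, $d(i)=B-J^*(i)$ and $\nu=B-b(J^*)$. The term $a(J^*)$ cancels from (3), leaving

$$d(1)=\frac{1-\beta\nu}{1-\beta},\qquad d(i)=\beta\max\{d(\sigma(i))-\nu,\,0\}\quad(i\ne1). \tag{4}$$

The number $\nu$ is the mean of the entries of $d$ ranked $D+1,\dots,W$ in decreasing order. At most one entry is negative and $W<n$, so $\nu\ge0$.

It follows from (4) that $d$ vanishes off the cycle through $1$, and that $d(c_t)\le\beta^t/(1-\beta)$ along one turn of this cycle. Therefore

$$\nu\le\frac1{W-D}\sum_{t\ge D}\frac{\beta^t}{1-\beta}\le\frac{H^2\beta^D}{19D^2}\le\frac{\beta^D}4 .$$

Let $\Lambda=\beta^D/(4(1-\beta))$. Induction in (4) gives

$$d(c_t)\ge\frac{\beta^t-\beta\nu}{1-\beta}\ge3\Lambda\qquad(0\le t\le D).$$

On the other hand, $d(i)>\Lambda$ requires $i=c_t$ with $\beta^t>\beta^D/4$, and hence $t<D+H\ln4<4D$. So at most $4D\le W$ states have $d(i)>\Lambda$.

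Finally, $(1-\theta)^D\ge0.95$ and $1-\beta\le1-\alpha+\theta\le1.1/H$. Thus $\Lambda>\alpha^DH/5\ge\epsilon H$. An accurate output is therefore strictly smaller at each of $c_0,\dots,c_D$ than at any state with $d\le\Lambda$. □

We can now prove the bound for all parameters.

**Theorem 3.3** (Discounted Backup Complexity)

For all $n\ge1$, $\alpha\in(0,1)$ and $0<\epsilon\le1/10$,

$$10^{-5}\,n\min\{k,n^{1/3}\}\le N(n,\alpha,\epsilon)\le nk .$$

*Proof.* Let

$$D=\min\left\{\left\lfloor\frac{\log(5\epsilon)}{\log\alpha}\right\rfloor,\left\lfloor\frac{n^{1/3}}{10}\right\rfloor\right\}.$$

Since $\log(1/(2\epsilon))\le3\log(1/(5\epsilon))$, we have $\min\{k,n^{1/3}\}\le10(D+1)$. If $D<100$, the claim follows from $N\ge n$.

Otherwise, by Proposition 1.2(b), we may replace $\alpha$ by $\min\{\alpha,1-1/(2D)\}$. Now $H\le2D$. We still have $\alpha^D\ge5\epsilon$, because $(1-1/(2D))^D\ge1/2$. The construction above applies.

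Run an algorithm with $N$ backups on this random instance, using one test per backup. Then make the $W$ further tests $(i,R_W(\hat J))$ for $i\in R_W(\hat J)$. The states $c_0,\dots,c_D$ are distinct with probability $1-D/n$. By Lemma 3.2, with probability at least $2/3-D/n>1/5$ they are distinct and all their links are found.

Lemma 3.1, averaged over the algorithm's random choices, forces $N+W>nD/1000$. Since $W\le nD/2000$, we obtain $N>nD/2000$, which implies the claim. □

### 3.3 Deterministic Algorithms

Against a deterministic algorithm, an instance needs only the averaging controls that the algorithm actually encounters. This allows a smaller width.

**Theorem 3.4**

There is an absolute constant $c>0$ such that, for $n\ge2$ and $\epsilon\le1/10$,

$$N_{\det}(n,\alpha,\epsilon)\ge c\,n\min\Big\{H,\sqrt{n/\log n}\Big\}.$$

*Proof.* Put $\ell=\lceil3\log_2n\rceil$ and $D=\min\{\lfloor H/2\rfloor,\lfloor\sqrt{n/(320\ell)}\rfloor\}$. By Proposition 1.2, we may assume $D\ge1$ and lower the discount so that $H=2D$. Let $W=20D\ell$, so that $n\ge16DW$.

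We defeat any algorithm with stages $t=0,\dots,D$ of $\lfloor n/4\rfloor$ backups each. We may assume that no query is repeated. Initially, every state has only a self-loop of cost $1$.

On a backup at $(i,J)$ in stage $t$, let $R$ consist of the $W$ states outside $\{c_0,\dots,c_{t-1}\}$ where $J$ is smallest. Add the averaging control on $R$ to $U(i)$, and *mark* the pairs $(i,j)$ with $j\in R$. Return the best control now in $U(i)$.

At the end of stage $t$, choose $c_t$ uniformly among the states $i$ satisfying all of the following, and give it its special control:

- $i$ is not yet on the chain;
- $i$ was not backed up during stage $t$;
- the pair $(i,c_{t-1})$ is unmarked, if $t\ge1$;
- at most $n/4$ marked pairs have $i$ as their second entry.

The first two conditions exclude at most $D$ and $n/4$ states. The third excludes at most $n/4$, since $c_{t-1}$ satisfied the fourth and has not been the second entry of any later mark. There are at most $DWn/2$ marks, so the fourth excludes at most $2DW\le n/8$ states. At least $n/4$ candidates remain.

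All answers stay valid as controls are added. Later averaging sets also avoid $c_0,\dots,c_{t-1}$, so they are no better than $R$. If the queried state $i$ later becomes $c_s$, then $s>t$ and $(i,c_{s-1})$ is unmarked. Hence $c_{s-1}\notin R\cup\{c_0,\dots,c_{t-1}\}$, and the move to $c_{s-1}$ is no better either.

The set $R$ of a given backup receives at least $\ell$ chain states with probability at most

$$\binom{D+1}{\ell}\Big(\frac{4W}n\Big)^{\ell}\le2^{-\ell}\le n^{-3}.$$

There are fewer than $n^2$ backups, so we can fix an outcome in which this never happens.

The answers are valid both with and without the special control of $c_D$. With it, $z(c_D)\ge\alpha^D\ge1/2$. Without it, let $b$ be the maximum of $z$ outside $\{c_0,\dots,c_D\}$. Every state with no special control has $z\le\alpha(b+\ell/W)$. Thus $b+\ell/W\le H\ell/W=1/10$, and $z(c_D)\le1/10$. No output is accurate in both cases. □

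### 3.4 Stochastic Shortest Path

Backups are defined in the same way for undiscounted problems with a terminal state.

**Corollary 3.5** (SSP Backup Complexity)

Consider stochastic shortest path problems with $n$ nonterminal states and nonnegative costs, in which every policy is proper and has cost vector in $[0,1]^n$. In the worst case, estimating $J^*$ within $1/10$ requires:

(a) $\Omega(n^{4/3})$ backups for randomized algorithms;

(b) $\Omega(n^{3/2}/\sqrt{\log n})$ backups for deterministic algorithms;

(c) $\Omega(n)$ sweeps for deterministic algorithms that use only sweeps.

*Proof.* Take $\alpha=1-1/n$ and $\epsilon=1/10$, so that $H=n$ and $k=\Theta(n)$. Divide all costs by $H$, and replace discounting by termination with probability $1-\alpha$ at each step. This gives a problem of the stated kind, with equivalent backups and optimal cost $J^*/H$. Apply Theorem 3.3, Theorem 3.4 and Proposition 2.2. □

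> **Remark 3.6.** Every Bellman operator constructed here is piecewise affine, so its residual is strongly semismooth. The regularity conjectured in [12] to obtain quadratic local convergence therefore holds on these instances, and it does not reduce the worst-case number of backups.

> **Remark 3.7.** The instances of Theorems 1.6 and 3.3 have many controls and nonlocal transitions, although a backup only requires sorting $J$. Our bounds do not address problems with few controls or local transitions. We also do not determine the order of $N$ when $k$ is much larger than $n^{1/3}$.
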